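\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inprod}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\mustar}{\mu^{\star}}
\newcommand{\thetabar}{\overline{\theta}}
\newcommand{\pace}{\textsf{PACE}}
\newcommand{\ema}{\textsf{EMA}}
\DeclareMathOperator{\diag}{diag}

\title{One Potential Suffices: A Short Convergence Proof\\ for SGD with Pullback Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \pace\ optimizer of Au and Block adds to each gradient step a coordinate-wise pull toward an exponential moving average of the iterates. Their main theorem says that, on convex Lipschitz losses, a stylized form of the method satisfies the usual bound for stochastic gradient descent multiplied by $\sqrt{2-\beta}/\beta$, where $\beta$ is the averaging parameter. We give a short, self-contained proof. Once a multiple of the squared error of the previous moving average is added to the usual potential, a single use of Cauchy--Schwarz absorbs the pullback and the textbook argument applies. The proof also yields the smaller factor $\sqrt{(2-\beta)/\beta}$, and a one-dimensional example shows that this factor is asymptotically sharp in the worst case.
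\end{abstract}

\section{Introduction}

The classical analysis of stochastic gradient descent (SGD) on a convex loss takes a few lines: expand the squared distance to a minimizer, apply convexity, and sum \cite{njls}. Au and Block \cite{aublock} recently proposed \pace, an optimizer for language models in which each coordinate of the iterate is also pulled toward its exponential moving average (\ema). The pull can increase the distance to the minimizer, so the classical argument does not apply as it stands.

Their main theorem \cite[Theorem 1, stated formally as Theorem 3]{aublock} shows that a stylized version of the method nevertheless keeps the rate of SGD. The proof constructs an auxiliary sequence that follows preconditioned SGD and analyzes it in a matching norm. Because gradients are not queried along that sequence, an error term appears, which is controlled by unrolling a second recursion and estimating a double sum. This leads us to ask: \emph{can the pullback be handled within the one-step analysis of SGD?}

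It can, provided that we count the average as well as the iterate. While the pullback moves the iterate toward the average, the averaging step moves the average toward the iterate. In a suitably weighted sum of their squared errors, the two movements together produce a decrease, and this decrease pays for the cross term between the pullback and the gradient.

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
On convex Lipschitz losses, stylized \pace\ with averaging parameter $\beta$ and any pullback strengths in $[0,1]$ satisfies the standard SGD bound multiplied by $\sqrt{(2-\beta)/\beta}$.
\end{theorem}

This is the theorem of Au and Block, under the same hypotheses, with the bound reduced by a factor of $\sqrt{\beta}$. The proof uses no auxiliary sequence and no estimate of the distance between the iterate and its average. A separate example, which the proof does not need, shows that a longer argument could not improve the worst-case constant.

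\begin{proposition}[Informal version of Proposition \ref{prop:sharp}]
With full pullback and a constant learning rate, the factor $\sqrt{(2-\beta)/\beta}$ is asymptotically attained on the loss $|\theta|$.
\end{proposition}

\paragraph{Related work.} The proof in \cite{aublock} is the only earlier proof of the full theorem that we know of. Two other lines of work are close to ours.

\paragraph{Auxiliary sequences for momentum methods.} Passing to a sequence that follows plain gradient steps is a standard device for momentum methods \cite{gfj,yll,wy}. The closest result is due to Yang, Lin, and Li \cite{yll}. If all coordinates have the same pullback strength $c<1$, then stylized \pace\ with learning rate $\eta$ is their unified momentum method with momentum $\rho=(1-\beta)(1-c)$, step size $\beta\eta$, and parameter $s=1/(\beta(1-c))$. In this special case their Theorem 1 already gives the leading factor $\sqrt{(2-\beta)/\beta}$, with an additional term of order $1/T$ after $T$ steps. Their proof bounds the momentum term by a difference of consecutive function values, which requires a common momentum in all coordinates. Our argument allows unequal strengths and has no additional term.

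\paragraph{Elastic averaging and energy arguments.} Written in terms of the previous average, the update is a one-worker, coordinate-wise form of the Elastic Averaging SGD of Zhang, Choromanska, and LeCun \cite{zcl}. Those authors treat quadratic and strongly convex losses, and they stress that a symmetric force between the iterate and the average promotes stability. The weight in our potential is the one that makes the force symmetric. Proving convergence through a one-step energy inequality is also a standard method; see, for example, \cite{hwl}. What we add is the particular potential and inequality for this update.

\paragraph{Notation.} Matrices are bold and $\norm{\cdot}$ is the Euclidean norm. We write $m_k$ for the \ema\ at step $k$ and $\ee_k$ for expectation given everything that precedes the draw of the $k$th stochastic gradient. Where $F$ is not differentiable, $\nabla F$ denotes a subgradient.

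\section{Problem Setup and Guarantees}

This section specifies the update and states our results. Complete proofs are in Appendix \ref{app:proofs}.

\subsection{Formal Problem Setup}

Fix $\beta\in(0,1)$ and $\bC=\diag(c_1,\dots,c_d)$ with all $c_i\in[0,1]$. Starting from a point $m_1=\theta_1\in\rr^d$, the stylized \pace\ update of \cite{aublock} with learning rates $\eta_k$ is
\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k-\eta_k g_k+\bC(m_k-\theta_k),
\qquad
m_{k+1}=(1-\beta)m_k+\beta\theta_{k+1}.
\end{equation}
The guarantee concerns the average
\[
\thetabar_T=\frac{\sum_{k=1}^T\eta_k\theta_k}{\sum_{k=1}^T\eta_k},
\]
which for a constant learning rate is the flat average of the first $T$ iterates.\footnote{We use the indexing and initialization of the proof in \cite[Appendix F.1]{aublock}. The statement in the body of that paper numbers the averaged iterates from $0$ to $T-1$.}

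\begin{assumption}\label{ass}
The loss $F:\rr^d\to\rr$ is convex, is $G$-Lipschitz, and has a minimizer $\mustar$. The stochastic gradients satisfy $\ee_k[g_k]=\nabla F(\theta_k)$ and $\ee\norm{g_k-\nabla F(\theta_k)}^2\le\sigma^2$.
\end{assumption}

\subsection{Convergence Guarantee in the Convex Setting}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $T\ge1$, and let $R\ge\norm{\theta_1-\mustar}$. With a constant learning rate depending only on $R,G,\sigma,\beta$, and $T$, the iterates \eqref{eq:update} satisfy
\[
\ee\left[F(\thetabar_T)-F(\mustar)\right]\le\sqrt{\frac{2-\beta}{\beta}}\cdot R\cdot\sqrt{\frac{G^2+\sigma^2}{T}}.
\]
\end{theorem}

Taking $R=\norm{\theta_1-\mustar}$ and using $1/\sqrt\beta\le1/\beta$ gives \cite[Theorem 3]{aublock}. The proof, in Appendix \ref{app:main}, runs the usual SGD argument on the potential
\begin{equation}\label{eq:potential}
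\Phi_k=\norm{\theta_k-\mustar}^2+\frac{1-\beta}{\beta}\,(m_{k-1}-\mustar)^\top\bC\,(m_{k-1}-\mustar),
\qquad\text{where } m_0=\theta_1.
\end{equation}
The weight on the second term makes the first-order effects of the pullback and of the averaging step combine into a negative square.

The next result, proved in Appendix \ref{app:sharp}, gives a matching example with $G=R=1$ and $\sigma=0$.

\begin{proposition}\label{prop:sharp}
Let $d=1$, $\bC=1$, and $F(\theta)=|\theta|$. Let $g_k=1$ if $\theta_k>0$ and $g_k=-1$ otherwise. For every $\beta\in(0,1)$, every $T\ge1$, and every constant learning rate $\eta>0$, there is $\theta_1\in(0,1]$ such that
\[
F(\thetabar_T)-F(0)\ge\min\left\{\frac18,\ \sqrt{\frac{2-\beta}{\beta T}}-\frac{3}{\beta T}\right\}.
\]
\end{proposition}

Letting $T\to\infty$ shows that, for each $\beta$, Theorem \ref{thm:main} fails with any smaller factor.

\section{Discussion}

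The convex guarantee for \pace\ follows from the classical analysis of SGD after one term is added to the potential. The earlier proof bounds the gap between the iterate and its average and treats it as an error. Here the square of that gap appears with a negative sign, so it never has to be bounded.

\paragraph{Limitations.} Like the original theorem, Theorem \ref{thm:main} concerns the flat average of the stylized iterates with fixed $\bC$ and $\beta$. It does not cover the AdamW-based implementation. We do not revisit the control-theoretic derivation or the quadratic comparisons in \cite{aublock}, which are independent of the convex guarantee. Proposition \ref{prop:sharp} is a worst-case statement, and weaker pullbacks admit better constants by Theorem \ref{thm:general}.

\paragraph{Future Work.} In the practical algorithm both $\bC$ and $\beta$ change during training, and so does the weight in \eqref{eq:potential}. Controlling the increases of this weight would be a first step toward a guarantee for adaptive pullback strengths.

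\appendix

\section{Proofs of Convergence Results}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Arbitrary learning rate schedules require no extra work, so we treat them first and then specialize. Write
\[
c_{\max}=\max_i c_i
\qquad\text{and}\qquad
D_{\bC}^2=(\theta_1-\mustar)^\top\Big(\eye+\tfrac{1-\beta}{\beta}\,\bC\Big)(\theta_1-\mustar).
\]

\begin{theorem}\label{thm:general}
Let Assumption \ref{ass} hold and set $M=\big(1+(1-\beta)c_{\max}\big)G^2+\sigma^2$. For any deterministic learning rates $\eta_k>0$, the iterates \eqref{eq:update} satisfy
\[
\ee\left[F(\thetabar_T)-F(\mustar)\right]\le\frac{D_{\bC}^2+M\sum_{k=1}^T\eta_k^2}{2\sum_{k=1}^T\eta_k}.
\]
\end{theorem}

\begin{proof}
Translate so that $\mustar=0$, and let $\Phi_k$ be as in \eqref{eq:potential}.

First consider step $k$ with $g_k$ replaced by its mean $\nabla F(\theta_k)$. Let $x$, $y$, and $s$ be the $i$th coordinates of $\theta_k$, $m_{k-1}$, and $\eta_k\nabla F(\theta_k)$, and put $r=x-y$ and $a=(1-\beta)c_i$. The $i$th coordinate of $m_k$ is $y+\beta r=x-(1-\beta)r$, including when $k=1$, so that of $\theta_{k+1}$ is $x-s-ar$. This coordinate therefore changes the potential by
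\begin{align*}
(x-s-ar)^2-x^2+\frac a\beta\Big((y+\beta r)^2-y^2\Big)
&=-2sx+(s+ar)^2-(2-\beta)ar^2\\
&\le-2sx+(1+a)s^2.
\end{align*}
The inequality holds because $(s+ar)^2\le(1+a)(s^2+ar^2)$ by Cauchy--Schwarz, and $1+a\le2-\beta$.

The noise $g_k-\nabla F(\theta_k)$ has conditional mean zero and enters $\Phi_{k+1}$ only through $\norm{\theta_{k+1}}^2$, so restoring it adds at most $\eta_k^2\sigma^2$ in expectation. Summing over coordinates and using $\norm{\nabla F(\theta_k)}\le G$ and then convexity, we obtain
\[
\ee[\Phi_{k+1}-\Phi_k]
\le-2\eta_k\,\ee\inprod{\nabla F(\theta_k)}{\theta_k}+M\eta_k^2
\le-2\eta_k\,\ee\left[F(\theta_k)-F(\mustar)\right]+M\eta_k^2 .
\]
Since $\Phi_1=D_{\bC}^2$ and $\Phi_{T+1}\ge0$, summing over $k$ gives
\[
2\sum_{k=1}^T\eta_k\,\ee\left[F(\theta_k)-F(\mustar)\right]\le D_{\bC}^2+M\sum_{k=1}^T\eta_k^2,
\]
and Jensen's inequality finishes the proof.
\end{proof}

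\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $V=\sqrt{G^2+\sigma^2}$. If $V=0$ then $F$ is constant, and if $R=0$ then $\eta=0$ keeps every iterate at $\mustar$. Otherwise take $\eta=R/\big(V\sqrt{\beta(2-\beta)T}\big)$. As $D_{\bC}^2\le R^2/\beta$ and $M\le(2-\beta)V^2$, the bound of Theorem \ref{thm:general} is at most
\[
\frac{R^2}{2\beta\eta T}+\frac{(2-\beta)V^2\eta}{2}=\sqrt{\frac{2-\beta}{\beta}}\cdot\frac{RV}{\sqrt T}.\qedhere
\]
\end{proof}

Theorem \ref{thm:general} also implies the more detailed bound in \cite[Appendix F.1]{aublock}. That bound assumes non-increasing learning rates and has the same form, with $M=V^2+(1-\beta)c_{\max}G^2$ replaced by
\[
V^2+\frac{2(1-\beta)K_{\bC}\,GV}{\beta+(1-\beta)\min_i c_i},
\qquad\text{where}\quad
K_{\bC}=\max_i\frac{c_i}{\beta+(1-\beta)c_i}.
\]
This quantity is at least $M$, because every denominator is at most $1$ and $V\ge G$.

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

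\begin{proof}
With $\bC=1$, the update \eqref{eq:update} reads
\[
\theta_{k+1}=m_k-\eta g_k,\qquad m_{k+1}=m_k-\beta\eta g_k.
\]

Suppose first that $\eta\ge1/2$. For any $\theta_1\in(0,1/2]$, the later iterates alternate between $\theta_1-\eta\le0$ and $\theta_1+(1-\beta)\eta>0$. Hence $\thetabar_T-\theta_1$ does not depend on $\theta_1$, and one of the two choices $\theta_1\in\{1/4,1/2\}$ gives $|\thetabar_T|\ge1/8$.

Now suppose that $\eta<1/2$. Let $n=\lfloor(1-\eta)/(\beta\eta)\rfloor$ and $\theta_1=\eta+n\beta\eta$, so that
\[
1\ge\theta_1\ge(n+1)\beta\eta\ge1-\eta.
\]
The iterates descend to zero and then alternate:
\[
\underbrace{\theta_1,\ n\beta\eta,\ (n-1)\beta\eta,\ \dots,\ 0}_{n+2\text{ terms}},\quad(2-\beta)\eta,\ 0,\ (2-\beta)\eta,\ 0,\ \dots
\]
The first $n+2$ terms decrease and have mean at least $(n+1)\beta\eta/2\ge1/4$, which settles the case $T\le n+2$. Their sum is at least $(n+1)^2\beta\eta/2\ge(1-\eta)^2/(2\beta\eta)$. For $T>n+2$, using $(n+2)\eta\le2/\beta$ and then the AM--GM inequality, we get
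\begin{align*}
T\,\thetabar_T
&\ge\frac{(1-\eta)^2}{2\beta\eta}+\frac{(2-\beta)\eta\,(T-n-2)}{2}\\
&\ge\frac1{2\beta\eta}+\frac{(2-\beta)\eta T}{2}-\frac3\beta
\ \ge\ \sqrt{\frac{(2-\beta)T}{\beta}}-\frac3\beta .
\end{align*}
Dividing by $T$ proves the claim.
\end{proof}

\end{document}
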